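# Exact relaxations of modularity via $p$-total variations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tudisco, Mercado and Hein proved that the largest modularity of a bipartition of a graph is the maximum of a nonsmooth Rayleigh quotient built from the differences $|x_i-x_j|$. We extend this theorem to the powers $|x_i-x_j|^p$ and to any number of communities. After adding an explicit diagonal term, which vanishes at $p=1$, the relaxation is exact for every $1\le p\le2$. No other exponent and no other diagonal term of this form is exact on all graphs. Partitions into at most $k$ communities admit an exact relaxation with a single real variable per node. Exactness also holds locally: rounding any local maximizer leaves its value unchanged. Finally, we show that the identity stated by the same authors for the normalized modularity fails on a path with five nodes, and we replace it by one that holds for all $1\le p\le2$.

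## 1. Introduction

We study continuous formulations of the problem of dividing a network into communities. The quality of a division is commonly measured by the modularity of Newman and Girvan [13]. Maximizing it is NP-hard [4], so one often replaces the combinatorial problem by the maximization of a function of real variables. Such a relaxation is called *exact* if the two maxima coincide.

Tudisco, Mercado and Hein [17] obtained an exact relaxation for two communities from a total variation with signed weights. Cristofari, Rinaldi and Tudisco [6] extended it to boxes $[-a,b]^n$, and Jost and Zhang [10] placed it in a general theory of Lovász extensions. These relaxations are not differentiable. For this reason the algorithm in [6] replaces $|x_i-x_j|$ by $|x_i-x_j|^p$ with $p>1$, and treats the resulting problem as an approximation. The study of other exponents was already suggested in [17]. Since the weights have both signs, the functional is not convex and its maximum need not lie at a vertex of the box.

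A second question left open in [17] is the direct treatment of more than two communities. The total variation formulations in [3, 9] keep a discrete constraint, which is then approximated by Ginzburg–Landau functionals; see also [11]. Exact formulations follow from multiway Lovász extensions [10] or from multilinear extensions [16], but these use about $k$ variables per node for $k$ communities.

In this work we address both questions.

- We prove that the $p$-total variation, with an explicit diagonal term, is exact for all $1\le p\le 2$ (Theorem 3.4). The range of exponents is sharp and the diagonal term is unique (Theorem 3.5). A sharp error bound for the smoothing used in [6] follows (Corollary 3.6).
- For all these exponents and every $k$, we give an exact relaxation of the $k$-community problem on the box $[0,k-1]^n$ (Theorem 4.1). The identity of [17, Theorem 3.7] is the case $p=1$, $k=2$.
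- We prove that every *local* maximizer of these relaxations rounds to a partition of the same value (Theorem 5.3).

We also correct the normalized identity [17, Theorem 3.9], which is false as stated (Proposition 2.1).

For two communities the endpoints of the range are classical: $p=1$ gives the Lovász extension [12] and $p=2$ gives the multilinear extension [2]. There local exactness comes from piecewise or coordinatewise linearity. Results of this type are known for Ising problems; see [7], and [1] for a polynomial relaxation. Neither kind of linearity is available for $1<p<2$, and we use instead a maximum principle based on a conditionally negative definite kernel.

Section 2 reviews the modularity measure and the case $p=1$. Section 3 treats bipartitions and Section 4 treats multiple communities. Section 5 is devoted to local maximizers and rounding.

### 1.1. Notation

The graph $G$ has node set $V=\{1,\dots,n\}$, $n\ge2$, and symmetric weights $w_{ij}\ge0$, not all zero. Loops are allowed. We write $d_i=\sum_jw_{ij}$ and $\mathrm{vol}(A)=\sum_{i\in A}d_i$. The nodes carry a positive measure $\mu$, and $\|x\|_{1,\mu}=\sum_i\mu_i|x_i|$. The complement of $A\subseteq V$ is $\bar A$, its indicator vector is $\mathbf 1_A$, and $e_i=\mathbf 1_{\{i\}}$. Scalar functions act on vectors entrywise.

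## 2. Modularity measure

Let
$$B_{ij}=w_{ij}-\frac{d_id_j}{\mathrm{vol}(V)},\qquad Q(A)=\mathbf 1_A^TB\mathbf 1_A,\qquad Q^*=\max_{A\subseteq V}Q(A).$$
The matrix $B$ is symmetric and $B\mathbf 1=0$. Hence $Q(A)=Q(\bar A)$ and
$$y^TBy'=-\frac12\sum_{i,j}B_{ij}(y_i-y'_j)^2\qquad(y,y'\in\mathbb R^n).\tag{2.1}$$

The modularity of a partition $\{A_h\}$ is $\mu(V)^{-1}\sum_hQ(A_h)$. We denote by $q^{(k)}(G)$ its maximum over partitions into at most $k$ sets. Thus $q(G):=q^{(2)}(G)=2Q^*/\mu(V)$, while $q^{(n)}(G)$ is the unrestricted maximum. The normalized modularity of a bipartition and of the graph are defined by
$$q_\mu(A)=\frac{Q(A)}{N(A)},\qquad N(A)=\frac{\mu(A)\mu(\bar A)}{\mu(V)},\qquad q_\mu(G)=\max_{A\ne\varnothing,V}q_\mu(A).$$

### 2.1. The total variation relaxation

For $p>0$, the *modularity $p$-total variation* is
$$T_p(x)=-\frac12\sum_{i,j}B_{ij}|x_i-x_j|^p.$$
It satisfies $T_p(\mathbf 1_A)=Q(A)$. For $p=1$ we have the co-area formula $T_1(x)=\int_{\mathbb R} Q(\{i:x_i>t\})\,dt$. Theorem 3.7 of [17] states that
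$$\max_{x\ne0}\frac{T_1(x)}{\|x\|_\infty}=\mu(V)\,q(G).\tag{2.2}$$
Theorem 3.9 of [17] asserts that $q_\mu(G)=2\lambda^\perp$, where
$$\lambda^\perp=\max\Big\{\frac{T_1(x)}{\|x\|_{1,\mu}}:\ x\ne0,\ \sum_i\mu_ix_i=0\Big\}.$$
Its proof interchanges a supremum and an integral, and this step is not valid. In fact $\lambda^\perp$ solves a different combinatorial problem.

**Proposition 2.1.** *We have*
$$2\lambda^\perp=\max\Big\{\frac{Q(A)}{\mu(A)}+\frac{Q(A')}{\mu(A')}:\ A,A'\ne\varnothing,\ A\cap A'=\varnothing\Big\}.$$
*For the path on five nodes with $\mu=d$, this is strictly larger than $q_\mu(G)$.*

*Proof.* Split an admissible $x$ into positive and negative parts, and scale it so that $\|x^+\|_{1,\mu}=\|x^-\|_{1,\mu}=1$. Then $\|x\|_{1,\mu}=2$ and $T_1(x)=T_1(x^+)+T_1(x^-)$. By the co-area formula, $T_1(x^+)$ is a weighted average of $Q(A)/\mu(A)$ over the nonempty sets $A=\{i:x_i>t\}$, $t\ge0$. The same applies to $x^-$, whose support is disjoint from that of $x^+$. This proves the upper bound. It is attained at $x=\mathbf 1_A/\mu(A)-\mathbf 1_{A'}/\mu(A')$.

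The path has volume $8$. The sets $\{1,2\}$ and $\{4,5\}$ each have volume $3$ and $Q=7/8$, so $2\lambda^\perp\ge7/12$. On the other hand, a bipartition cutting $c\ge1$ edges has $q_\mu(A)=1-8c/(\mathrm{vol}(A)\mathrm{vol}(\bar A))\le1/2$. ∎

## 3. Tight relaxation for $1\le p\le2$

Define
$$\eta_p(s)=\frac{1-s^p-(1-s)^p}{2},\qquad f_p(x)=T_p(x)+\sum_iB_{ii}\,\eta_p(x_i),\qquad x\in[0,1]^n.$$
Note that $\eta_p(0)=\eta_p(1)=0$ and $\eta_1=0$. For $p>1$ we have $0\le\eta_p\le\frac12-2^{-p}$, and $f_p$ is continuously differentiable on the cube. In this section we show that $f_p(x)$ is the expected modularity of a random set.

### 3.1. Random soft thresholding

The co-area formula averages over sharp thresholds. We average over linear ramps instead. The construction adapts to the unit interval the classical mixtures of triangular kernels of Pólya [14]. It is also related to the representation of fractional Brownian motion by random pulses [5].

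**Lemma 3.1.** *For $1\le p\le2$ there is a random nondecreasing function $g:[0,1]\to[0,1]$ with $g(0)=0$, $g(1)=1$ and*
$$\mathbb E\,(g(s)-g(t))^2=|s-t|^p\qquad(s,t\in[0,1]).$$

*Proof.* For $p=1$ let $g$ be the indicator of $(\theta,1]$, with $\theta$ uniform in $[0,1)$. For $p=2$ let $g(s)=s$. For $1<p<2$ and $s\le t$ put
$$J(s,t)=\iint_{-\infty<a<b<\infty}\big|[a,b]\cap[s,t]\big|^2\,(b-a)^{p-4}\,da\,db,$$
where $|\cdot|$ denotes length. Since $\int_{\mathbb R}|[a,a+r]\cap[0,1]|^2da\le r\min\{r,1\}$, we have
$$0<J(0,1)\le\int_0^\infty r^{p-3}\min\{r,1\}\,dr<\infty.$$
Translating and rescaling gives $J(s,t)=J(0,1)(t-s)^p$.

Draw $(a,b)$ with density $|I|^2(b-a)^{p-4}/J(0,1)$, where $I=[a,b]\cap[0,1]$, and set $g(s)=|I\cap[0,s]|/|I|$. For $0\le s\le t\le1$ we get $\mathbb E(g(t)-g(s))^2=J(s,t)/J(0,1)=(t-s)^p$. ∎

**Definition 3.2.** Let $x\in[0,1]^n$. Draw $g$ as in the proof above and, given $g$, draw independent $Z_i\in\{0,1\}$ with means $g(x_i)$. The *$p$-extension* of $H:\{0,1\}^n\to\mathbb R$ is $H_p(x)=\mathbb E\,H(Z)$.

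Thus $H_1$ is the Lovász extension, $H_2$ is the multilinear extension, and
$$H_p(x)=\mathbb E\,H_2(g(x)).\tag{3.1}$$
If $x_i\in\{0,1\}$, then $Z_i=x_i$. Consequently $H_p$ agrees with $H$ at the vertices, and taking $p$-extensions commutes with restriction to a face of the cube.

**Lemma 3.3.** *For $i\ne j$,*
$$\mathbb E|Z_i-Z_j|=|x_i-x_j|^p+\eta_p(x_i)+\eta_p(x_j).\tag{3.2}$$

*Proof.* Lemma 3.1 gives $\mathbb Eg(s)^2=s^p$ and $\mathbb E(1-g(s))^2=(1-s)^p$. Hence $\mathbb E[g(s)(1-g(s))]=\eta_p(s)$. Writing $g_i=g(x_i)$, we have
$$\mathbb E\big[|Z_i-Z_j|\,\big|\,g\big]=(g_i-g_j)^2+g_i(1-g_i)+g_j(1-g_j).$$
Now take expectations. ∎

By appending coordinates equal to $0$ or $1$, we may also use (3.2) when one or both variables are binary constants.

### 3.2. Exact relaxation of the leading module problem

For the normalized problem we use the denominator
$$N_p(x)=\frac1{2\mu(V)}\sum_{i,j}\mu_i\mu_j|x_i-x_j|^p+\sum_i\mu_i\Big(1-\frac{\mu_i}{\mu(V)}\Big)\eta_p(x_i).$$
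For $p\ge1$ it is positive on all nonconstant vectors of the cube.

**Theorem 3.4.** *Let $1\le p\le2$. Then $f_p$ and $N_p$ are the $p$-extensions of $Q$ and $N$, and*
$$q(G)=\frac2{\mu(V)}\max_{x\in[0,1]^n}f_p(x),\qquad q_\mu(G)=\max_{\substack{x\in[0,1]^n\\ x\text{ nonconstant}}}\frac{f_p(x)}{N_p(x)}.$$

*Proof.* By (2.1), (3.2) and $\sum_{j\ne i}B_{ij}=-B_{ii}$,
$$\mathbb E\,Z^TBZ=-\frac12\sum_{i\ne j}B_{ij}\big(|x_i-x_j|^p+\eta_p(x_i)+\eta_p(x_j)\big)=f_p(x).$$
This computation uses only symmetry and zero row sums. Applied to the matrix $\mathrm{diag}(\mu)-\mu\mu^T/\mu(V)$, it gives the claim for $N_p$.

For every $A$, including $\varnothing$ and $V$, we have $Q(A)\le Q^*$ and $Q(A)\le q_\mu(G)N(A)$. Taking expectations yields $f_p\le Q^*$ and $f_p\le q_\mu(G)N_p$. Indicator vectors of optimal sets give equality. ∎

For $p=1$ the first identity is a rescaling of (2.2), and the second follows from the general principle for ratios of Lovász extensions [10, Theorem A].

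### 3.3. On the choice of the exponent and of the diagonal term

The next theorem shows that neither ingredient of $f_p$ can be changed.

**Theorem 3.5.** *Let $p>0$ and let $\zeta:[0,1]\to\mathbb R$ vanish at $0$ and $1$. The identity*
$$\sup_{x\in[0,1]^n}\Big\{T_p(x)+\sum_iB_{ii}\zeta(x_i)\Big\}=Q^*\tag{3.3}$$
*holds for every graph if and only if $1\le p\le2$ and $\zeta=\eta_p$.*

*Proof.* Sufficiency is Theorem 3.4. Assume that (3.3) holds for every graph.

*The diagonal term.* Let $G_1$ consist of three isolated nodes with unit loops, so that $B_{11}=B_{22}=B_{33}=2/3$. Let $G_2$ be the path $1,2,3$ with unit edges and unit loops at $1$ and $3$, so that $B_{11}=B_{33}=1/3$ and $B_{22}=-2/3$. In both graphs
$$Q^*=B_{11},\qquad B_{12}=B_{23}=-B_{22}/2,\qquad B_{13}=B_{22}/2-B_{11}.$$
Therefore
$$T_p(0,s,1)=Q^*-B_{22}\,\eta_p(s).\tag{3.4}$$
So (3.3) forces $B_{22}(\zeta(s)-\eta_p(s))\le0$ for both signs of $B_{22}$, and $\zeta=\eta_p$.

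*The case $p<1$.* Take three disjoint copies of $K_m$, $m\ge2$. If $A$ contains fractions $t_1,t_2,t_3$ of them, then
$$Q(A)\le m(m-1)\Big(\sum_at_a^2-\frac13\Big(\sum_at_a\Big)^2\Big)=\frac{\mathrm{vol}(V)}9\sum_{a<b}(t_a-t_b)^2\le\frac29\mathrm{vol}(V).$$
Let $x$ equal $0$, $\frac12$ and $1$ on the three copies. Then $T_p(x)=\frac19(1+2^{1-p})\mathrm{vol}(V)>Q^*$. The diagonal term is positive, since $B_{ii}<0$ and $\eta_p(\frac12)<0$. This contradicts (3.3).

*The case $p>2$.* Take $K_{m,m}$ with $m$ even. Here $B=-\frac12\sigma\sigma^T$, where $\sigma=\pm1$ marks the two sides, so $Q^*=0$. Let $x=\frac12$ on one side, and let $x$ equal $0$ and $1$ on the two halves of the other. Then
$$f_p(x)=\frac{m^2}8(1-2^{2-p})-\frac m2\eta_p(\tfrac12),$$
which is positive for large $m$. This again contradicts (3.3). ∎

We can now bound the error made by dropping the diagonal term, as is done in [6].

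**Corollary 3.6.** *For $1\le p\le2$,*
$$0\le\max_{x\in[0,1]^n}T_p(x)-Q^*\le\Big(\frac12-2^{-p}\Big)\sum_i\max\{-B_{ii},0\}\le\Big(\frac12-2^{-p}\Big)\max_id_i.$$
*The middle inequality is an equality for $G_2$.*

*Proof.* Use $T_p(\mathbf 1_A)=Q(A)$, the bounds $f_p\le Q^*$ and $0\le\eta_p\le\frac12-2^{-p}$, and $-B_{ii}\le d_i^2/\mathrm{vol}(V)$. Equality for $G_2$ follows from (3.4) with $s=\frac12$. ∎

Thus, for $\mu=d$, the error in modularity units is at most $\max_id_i/(2\,\mathrm{vol}(V))$, uniformly in $p\in[1,2]$. For $p\notin[1,2]$, the two families in the proof of Theorem 3.5 have an error bounded away from zero, although $\max_id_i/\mathrm{vol}(V)\to0$.

## 4. Tight relaxation for multiple communities

Let $k\ge2$. A labeling $\ell\in\{0,\dots,k-1\}^n$ defines the possibly empty sets $A_h=\{i:\ell_i=h\}$. We write $q(\ell)$ for the modularity of this partition. For $x\in[0,k-1]^n$ define the slices
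$$x^{(h)}_i=\min\{1,\max\{0,x_i-h+1\}\}$$
and the function
$$f_{p,k}(x)=\sum_{h=1}^{k-1}f_p(x^{(h)})+\frac12\sum_{h=1}^{k-2}\sum_{i,j}B_{ij}\big|x_i^{(h)}-x_j^{(h+1)}\big|^p.$$
In particular $f_{p,2}=f_p$. The box is the union of the cells $a+[0,1]^n$ with $a\in\{0,\dots,k-2\}^n$. To each cell we attach the function
$$H^a(z)=\frac{\mu(V)}2\,q(a+z)=-\frac12\sum_{i,j:\ a_i+z_i\ne a_j+z_j}B_{ij},\qquad z\in\{0,1\}^n.\tag{4.1}$$
It is a sum of functions of two binary variables, hence a polynomial of degree at most two.

**Theorem 4.1.** *Let $1\le p\le2$ and $k\ge2$. On every cell, $f_{p,k}(a+u)=H^a_p(u)$. Consequently $2f_{p,k}(\ell)=\mu(V)q(\ell)$ for every labeling $\ell$, and*
$$q^{(k)}(G)=\frac2{\mu(V)}\max_{x\in[0,k-1]^n}f_{p,k}(x).$$
*For $p=1$ the relaxation is a truncated total variation:*
$$f_{1,k}(x)=-\frac12\sum_{i,j}B_{ij}\min\{|x_i-x_j|,1\}.\tag{4.2}$$

*Proof.* For a labeling $\ell$ we have $\mathbf 1_{A_h}=\ell^{(h)}-\ell^{(h+1)}$, with $\ell^{(0)}=\mathbf 1$ and $\ell^{(k)}=0$. Expanding the quadratic forms and using (2.1) gives
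$$\frac12\sum_{h=0}^{k-1}Q(A_h)=\sum_{h=1}^{k-1}(\ell^{(h)})^TB\ell^{(h)}+\frac12\sum_{h=1}^{k-2}\sum_{i,j}B_{ij}\big|\ell_i^{(h)}-\ell_j^{(h+1)}\big|.\tag{4.3}$$

Let $x=a+u$. Draw $Z$ from $u$ as in Definition 3.2 and put $\ell=a+Z$. The pair $(x_i^{(h)},\ell_i^{(h)})$ equals $(1,1)$ for $h\le a_i$, equals $(u_i,Z_i)$ for $h=a_i+1$, and equals $(0,0)$ otherwise. Hence $\ell^{(h)}$ has the distribution that Definition 3.2 assigns to $x^{(h)}$. By Theorem 3.4, the first sum on the right of (4.3) has expectation $\sum_hf_p(x^{(h)})$.

Moreover, (3.2) gives
$$\mathbb E\big|\ell_i^{(h)}-\ell_j^{(h+1)}\big|=\big|x_i^{(h)}-x_j^{(h+1)}\big|^p+\eta_p(x_i^{(h)})+\eta_p(x_j^{(h+1)}).$$
This holds for $i=j$ too, because then at least one of the two variables is constant. After multiplying by $B_{ij}$ and summing, the terms with $\eta_p$ cancel since $B\mathbf 1=0$. Thus $\mathbb EH^a(Z)=f_{p,k}(x)$. So $2f_{p,k}(x)/\mu(V)$ is an average of modularities of labelings, and it equals $q(x)$ when $x$ is a labeling. This proves the formula for $q^{(k)}(G)$.

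For $p=1$ we have $\ell_i=\lceil x_i-\theta\rceil$ with $\theta$ uniform in $[0,1)$. A randomly shifted unit grid separates $x_i$ and $x_j$ with probability $\min\{|x_i-x_j|,1\}$, a standard fact used for instance in [15]. Now (4.2) follows from (4.1). ∎

**Remark 4.2.** The theorem has a scale-invariant form. For $y\ne0$ put
$$r^*_{p,k}(y)=2f_{p,k}\Big(\frac{k-1}2\Big(\mathbf 1+\frac y{\|y\|_\infty}\Big)\Big).$$
The argument of $f_{p,k}$ ranges over the boundary of the box, and every partition has a labeling that uses the label $0$. Hence $\max_yr^*_{p,k}(y)=\mu(V)q^{(k)}(G)$. Since $r^*_{1,2}(y)=T_1(y)/\|y\|_\infty$, the case $p=1$, $k=2$ is exactly (2.2).

## 5. Local maximizers and rounding

Numerical methods usually find only local maximizers. The averaging argument does not describe these, since the random vertex $Z$ is far from $x$. Here we show that rounding a local maximizer does not change its value.

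### 5.1. A maximum principle

We start with a kernel inequality. The change of unknown in its proof is a ground state substitution, of the kind used for fractional Hardy inequalities [8].

**Lemma 5.1.** *Let $0<\beta<1$ and $\kappa(s,t)=(2-s^2-t^2)|s-t|^\beta$. If $\nu\ne0$ is a finitely supported real signed measure on $[-1,1]$ with $\int d\nu=\int t\,d\nu(t)=0$, then $\iint\kappa\,d\nu\,d\nu<0$.*

*Proof.* Write
$$\kappa(s,t)=2L(s,t)-\frac\beta{2+\beta}|s-t|^{2+\beta},\qquad L(s,t)=(1-st)|s-t|^\beta-\frac{|s-t|^{2+\beta}}{2+\beta}.$$
By scaling, there is $C>0$ such that
$$|r|^{2+\beta}=C\int_0^\infty\Big(\cos r\xi-1+\frac{r^2\xi^2}2\Big)\xi^{-3-\beta}\,d\xi.$$
The two moment conditions therefore give
$$\iint|s-t|^{2+\beta}d\nu\,d\nu=C\int_0^\infty\Big|\int e^{\mathrm it\xi}d\nu(t)\Big|^2\xi^{-3-\beta}d\xi>0.$$

It remains to prove that $\iint L\,d\nu\,d\nu\le0$. Contract $\nu$ slightly towards the origin and mollify it. Since its mass is zero, the resulting density is $\phi'$ for some $\phi\in C_c^\infty(-1,1)$. As $L$ is continuous, it suffices to show that
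$$\mathcal E=-\iint L(s,t)\phi'(s)\phi'(t)\,ds\,dt\ge0$$
for every such $\phi$.

Put $[r]^\gamma=\mathrm{sign}(r)|r|^\gamma$. Direct differentiation gives
$$\partial_sL=\beta(1-t^2)[s-t]^{\beta-1}-R,\qquad R=(1+\beta)t|s-t|^\beta+[s-t]^{1+\beta},$$
and $\partial_tR=-\beta(1+\beta)t[s-t]^{\beta-1}$. Both $L$ and $R$ are absolutely continuous in each variable. We integrate by parts in $s$, and then in $t$ in the term containing $R$, to obtain
$$\mathcal E=\beta\iint[s-t]^{\beta-1}\phi(s)\big\{(1-t^2)\phi'(t)-(1+\beta)t\phi(t)\big\}\,ds\,dt.$$

Substitute $s=\tanh\sigma$ and $t=\tanh\tau$, and let $W(\tau)=(\cosh\tau)^{-1-\beta}\phi(\tanh\tau)$. The expression in braces equals $(\cosh\tau)^{1+\beta}W'(\tau)$, and $s-t=\sinh(\sigma-\tau)/(\cosh\sigma\cosh\tau)$. All powers of $\cosh$ cancel, leaving
$$\mathcal E=\beta\iint_{\mathbb R^2}[\sinh(\sigma-\tau)]^{\beta-1}W(\sigma)W'(\tau)\,d\sigma\,d\tau.$$

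The function $S(r)=\int(W(\tau+r)-W(\tau))^2d\tau$ is nonnegative, even, bounded, and $O(r^2)$ at the origin. Its derivative is $S'(r)=2\int W(\tau+r)W'(\tau)\,d\tau$. Hence
$$\mathcal E=\beta\int_0^\infty(\sinh r)^{\beta-1}S'(r)\,dr=\beta(1-\beta)\int_0^\infty(\sinh r)^{\beta-2}\cosh r\;S(r)\,dr\ge0.\qquad∎$$

The lemma supplies the test directions for the following maximum principle.

**Lemma 5.2.** *Let $H:\{0,1\}^m\to\mathbb R$ be a polynomial of degree at most two, and let $1<p\le2$. If $H_p$ has a local maximum in $(0,1)^m$, then it is constant.*

*Proof.* For $p=2$, the Hessian of $H_2$ is constant, negative semidefinite and has zero diagonal. So it vanishes, and the gradient vanishes as well. From now on let $1<p<2$.

*Step 1: normal form.* Write $H(z)=\mathrm{const}+\sum_ih_iz_i+\sum_{i<j}c_{ij}|z_i-z_j|$, with the conventions $c_{ji}=c_{ij}$ and $c_{ii}=0$. Add two fixed coordinates $z_0=0$ and $z_{m+1}=1$. Set $c_{0,m+1}=0$ and, for $1\le i\le m$, define $c_{i0}$ and $c_{i,m+1}$ by
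$$c_{i0}-c_{i,m+1}=h_i,\qquad\sum_{j=0}^{m+1}c_{ij}=0.\tag{5.1}$$
Then $H(z)=\mathrm{const}+\sum_{0\le i<j\le m+1}c_{ij}|z_i-z_j|$. When we apply (3.2), the terms with $\eta_p$ cancel by (5.1). After mapping $[0,1]$ affinely onto $[-1,1]$, it suffices to consider
$$F(x)=\sum_{0\le i<j\le m+1}c_{ij}|x_i-x_j|^p,\qquad x_0=-1,\quad x_{m+1}=1,$$
with a local maximum at $x\in(-1,1)^m$. We show that all $c_{ij}$ vanish.

*Step 2: optimality conditions.* For $v\in\mathbb R^m$ put $v_0=v_{m+1}=0$. Then
$$F(x+\varepsilon v)-F(x)=p\varepsilon D_1(v)+|\varepsilon|^pD_p(v)+\tfrac{p(p-1)}2\varepsilon^2D_2(v)+O(|\varepsilon|^3),$$
where, with all sums taken over pairs $i<j$,
$$\begin{aligned}
D_1(v)&=\sum_{x_i\ne x_j}c_{ij}|x_i-x_j|^{p-2}(x_i-x_j)(v_i-v_j),\\
D_p(v)&=\sum_{x_i=x_j}c_{ij}|v_i-v_j|^p,\\
D_2(v)&=\sum_{x_i\ne x_j}c_{ij}|x_i-x_j|^{p-2}(v_i-v_j)^2.
\end{aligned}$$
Since $1<p<2$, local maximality implies
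$$D_1=0,\qquad D_p\le0,\qquad D_2(v)\le0\ \text{ whenever }D_p(v)=0.\tag{5.2}$$
Group the indices $1,\dots,m$ into classes according to the value of $x_i$, and let $r$ be the number of classes. Let $U$ be the $r$-dimensional space of vectors that are constant on each class. Then $D_p=0$ on $U$.

*Step 3: test directions.* Take $\beta=2-p$ in Lemma 5.1 and define the measures
$$\nu_i=\delta_{x_i}-\frac{1-x_i}2\delta_{-1}-\frac{1+x_i}2\delta_1,\qquad0\le i\le m+1.$$
They satisfy the two moment conditions, they span a space of dimension $r$, and $\nu_0=\nu_{m+1}=0$. By Lemma 5.1, $\langle\nu,\nu'\rangle=-\frac12\iint\kappa\,d\nu\,d\nu'$ is an inner product on this space. Choose an orthonormal basis $\omega_1,\dots,\omega_r$ and set $v^l_i=\langle\nu_i,\omega_l\rangle$. The vectors $v^1,\dots,v^r$ lie in $U$ and are linearly independent, so they form a basis of $U$.

Put $\alpha_i=1-x_i^2$ and $b_i=\kappa(x_i,1)-\kappa(x_i,-1)$. Both vanish for $i=0$ and $i=m+1$. We have
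$$\nu_i-\nu_j=\delta_{x_i}-\delta_{x_j}-\frac{x_i-x_j}2(\delta_1-\delta_{-1}),$$
and $\kappa$ vanishes on the diagonal and at $(1,-1)$. Therefore
$$\sum_l(v_i^l-v_j^l)^2=\|\nu_i-\nu_j\|^2=(\alpha_i+\alpha_j)|x_i-x_j|^{2-p}+\frac12(x_i-x_j)(b_i-b_j).$$
Inserting this into $D_2$, and using $D_1=0$ and (5.1), we obtain
$$\sum_lD_2(v^l)=\sum_{i=1}^m\alpha_i\sum_{j:\,x_j\ne x_i}c_{ij}+\frac12D_1(b)=-\sum_{i=1}^m\alpha_iD_p(e_i).$$
By (5.2), every $D_2(v^l)$ and every $D_p(e_i)$ is nonpositive. Since $\alpha_i>0$ for $1\le i\le m$, all of them are zero.

*Step 4: the coefficients vanish.* If $i\ne j$ belong to the same class, then
$$0\ge D_p(e_i+e_j)=D_p(e_i)+D_p(e_j)-2c_{ij}=-2c_{ij}.$$
Thus $D_p(e_i)=0$ is a sum of nonnegative coefficients, and $c_{ij}=0$ within each class. In particular $D_p$ vanishes identically. By (5.2), $D_2$ is negative semidefinite on all of $\mathbb R^m$.

The zeros of a semidefinite form are a subspace, so $D_2=0$ on $U$. For each class $C$ we get $0=D_2(\mathbf 1_C)=\sum_{i\in C}D_2(e_i)$, whence $D_2(e_i)=0$ for every $i$. A semidefinite form with zero diagonal is zero. Hence $c_{ij}=0$ for all $1\le i<j\le m$.

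Finally, (5.1) and $D_1(e_i)=0$ now read
$$c_{i0}+c_{i,m+1}=0,\qquad c_{i0}(1+x_i)^{p-1}=c_{i,m+1}(1-x_i)^{p-1}.$$
So these coefficients vanish too. ∎

### 5.2. Exactness at local maximizers

A *rounding* of $x$ is a vector $\ell$ with $\ell_i\in\{\lfloor x_i\rfloor,\lceil x_i\rceil\}$ for all $i$. A *threshold rounding* is one of the form $\lceil x-\theta\mathbf 1\rceil$ with $\theta\in[0,1)$.

**Theorem 5.3.** *Let $1<p\le2$ and $k\ge2$.*

1. *If $x$ is a local maximizer of $f_{p,k}$ on $[0,k-1]^n$, then every rounding $\ell$ of $x$ satisfies $q(\ell)=2f_{p,k}(x)/\mu(V)$.*
2. *If a nonconstant $x$ is a local maximizer of $f_p/N_p$ on $[0,1]^n$, then every nonconstant rounding $\mathbf 1_A$ of $x$ satisfies $q_\mu(A)=f_p(x)/N_p(x)$.*

*For $p=1$ both statements hold for threshold roundings.*

*Proof.* Let $H$ have degree at most two, and let $u$ be a local maximizer of $H_p$ on the cube.

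If $p>1$, restrict $H_p$ to the face obtained by fixing the binary coordinates of $u$. By Lemma 5.2 it is constant there. So $H(z)=H_p(u)$ for every rounding $z$ of $u$.

If $p=1$, the threshold roundings of $u$ form a chain, and $u$ is a convex combination of them with positive coefficients. The Lovász extension is affine on the convex hull of a chain. Having a local maximum in the relative interior, it is constant on this hull. So $H(z)=H_1(u)$ for every threshold rounding $z$.

For the first statement, choose a cell containing $x$ and apply this to $H=H^a$, using Theorem 4.1. For the second, put $\lambda=f_p(x)/N_p(x)$ and take $H=Q-\lambda N$. Its $p$-extension $f_p-\lambda N_p$ has a local maximum at $x$, with value zero. ∎

### 5.3. Optimal soft thresholding

An arbitrary point can also be rounded without loss. The following deterministic procedure extends the optimal thresholding used in [17], and it does not depend on $p$.

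**Proposition 5.4.** *Let $2\le k\le n$. Given $x\in[0,k-1]^n$, one can compute with $O(n^4)$ arithmetic operations and comparisons a labeling $\ell$ such that $q(\ell)\ge2f_{p,k}(x)/\mu(V)$ for all $p\in[1,2]$.*

*Proof.* Write $x=a+u$ in a cell, put $H=H^a$, and order the nodes so that $u_1\le\dots\le u_n$. For $0\le l\le r\le n$, let $Y_{lr}$ be the set of $y\in[0,1]^n$ such that $y_i=0$ for $i\le l$, $y_i=1$ for $i>r$, and $y_i=\sigma u_i+\tau$ for $l<i\le r$, with some real $\sigma,\tau$.

Every vector $g(u)$ arising in Lemma 3.1 belongs to one of these sets. By (3.1), a maximizer $y^*$ of $H_2$ over their union satisfies $H_2(y^*)\ge H_p(u)$ for all $p\in[1,2]$.

Each $Y_{lr}$ is a point, a segment, or a parallelogram parametrized by $(y_{l+1},y_r)\in[0,1]^2$. On it $H_2$ is a quadratic polynomial in at most two variables. Its coefficients cost $O(n^2)$ operations, and its maximum is found by inspecting the vertices and the stationary points on the edges and in the interior. Thus $y^*$ costs $O(n^4)$ operations.

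Since $H_2$ is affine in each coordinate, we can move the entries of $y^*$ to $0$ or $1$ one at a time without decreasing it. If $z$ is the resulting vertex, take $\ell=a+z$. ∎

## 6. Conclusions

The exact relaxation of [17] is one member of a family indexed by an exponent $p\in[1,2]$ and a number of communities $k$. The whole family uses one variable per node, and it is exact at local as well as global maximizers. For bipartitions, the range of exponents and the diagonal term cannot be changed, and the normalized modularity is covered too.

Exactness does not remove the hardness of the problem, and a local maximizer may still be a poor partition. We have not tested numerically which exponent performs best. An analogous closed formula for the normalized modularity of three or more communities remains open.
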